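# On the Smoothness Needed for Gradient Descent Updates to Have a Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

Near a nondegenerate surface of minima, gradient descent (GD) typically has a limiting or alternating direction. We ask how far this extends to local minima that satisfy only a Łojasiewicz inequality with exponent $1-1/p$. For $p=20,36,52,\dots$ we construct such a loss with Hölder smoothness $s=(19p-12)/16$. For every stable learning rate and an open set of initial points, its iterates and secants converge, but its normalized updates have no limit. The example is optimal. If $p\ge4$ and $s>(19p-12)/16$, then at a stable learning rate every trajectory that converges more slowly than geometrically has convergent normalized updates. This holds in any dimension, without analyticity and without any assumption on the minimum set.

## 1 Introduction

Given a loss $f$ and a constant learning rate $\eta$, GD is the iteration
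$$x_{k+1}=x_k-\eta\nabla f(x_k).\tag{1}$$
A trajectory that converges to $x^*$ carries two sequences of directions, its secants and its normalized updates:
$$d_k=\frac{x_k-x^*}{|x_k-x^*|},\qquad \omega_k=\frac{x_{k+1}-x_k}{|x_{k+1}-x_k|}.$$
Convergence of $\omega_k$ is the stronger property, since summing the updates then gives $d_k\to-\lim\omega_k$.

The paper *On the Asymptotic Behavior of Gradient Descent* (Anonymous, 2026) studies $C^\infty$ losses whose minima form a surface with a nondegenerate normal Hessian. Under further spectral and null-set assumptions, it proves that $d_k$ or $(-1)^kd_k$ converges for almost every nearby initial point. Its experiments measure $\langle\omega_k,\omega_{k+1}\rangle$, and it closes by asking whether directional convergence survives under a Kurdyka–Łojasiewicz inequality.

We study this question for the update directions, at a local minimizer $x^*$ near which
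$$|\nabla f(x)|\ge C^{-1}\,(f(x)-f(x^*))^{1-1/p}.\tag{2}$$
For $s=j+\alpha$ with $j$ an integer and $0<\alpha\le1$, we say that $f$ has *smoothness $s$* if $f\in C^{j,\alpha}$ near $x^*$. We call $\eta$ *stable* if $\eta\lambda_{\max}(\nabla^2f(x^*))<2$. There are two main results.

- **Lower bound.** For $p=20,36,52,\dots$, smoothness $(19p-12)/16$ does not force the updates to have a direction. They can fail to have one even when $d_k$ converges and the cosine between consecutive updates tends to $1$.
- **Matching upper bound.** For every real $p\ge4$ and stable $\eta$, any greater smoothness forces a direction on all trajectories that converge more slowly than geometrically. Geometrically convergent trajectories have a limiting or alternating direction, except possibly at finitely many learning rates.

## 2 Related Work

Chen et al. (2026) and Bégout et al. (2026) study the direction of GD at nondegenerate isolated minima. For analytic gradient flows, Kurdyka, Mostowski and Parusiński (2000) proved Thom's conjecture that secants converge, and Choi and Hung (2024) extended this to perturbed flows. Convergence of unit tangents is the Arnold–Thom conjecture. It follows from the recent non-oscillation theorem of Ding (2026), which has since been extended to definable potentials (arXiv:2612.33902). Those two theorems concern exact flows of tame functions. Here the dynamics is discrete and the loss is only finitely smooth.

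The closest counterexample is due to Daniilidis, Haddou and Ley (2022). Their convex function satisfies (2) and has spiraling gradient curves, and it is $k$ times continuously differentiable precisely for $k<p$. Our example is smoother by a factor approaching $19/16$, and its secants converge. Its mechanism is delayed loss of stability, familiar from slow–fast systems (Neishtadt, 1987).

Our upper bound follows the geometric plan of Ding (2026): a graph of least dimension, normal coordinates, and energy levels on spheres that can be crossed in only one direction. We carry out that plan with an error term, using the theory of Hardy fields of Aschenbrenner, van den Dries and van der Hoeven (2017, 2023). The bounded Lyapunov functions descend from Kurdyka (1998) and Do, Jentzen and Kuckuck (2026). The derivative bounds for nonnegative functions are of the kind used by Fefferman and Phong (1978).

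## 3 A Motivating Three-Dimensional Example

Fix an integer $q\ge1$, and put $p=16q+4$ and $s=19q+4=(19p-12)/16$. For a large constant $\kappa$, define
$$P=\frac{z^p}{p}+X^8+pY^4+\frac\kappa2z^{p-2}X^2+\frac13z^{4q+1}Y^3-\frac12z^{7q+1}XY^2,$$
$$f_0(X,Y,z)=P-\kappa z^{s-1}X\,\sin\log\frac1{\sqrt{X^2+z^2}}.\tag{3}$$

The following description is heuristic; the proof is in Section 6. The variable $z$ decreases steadily and acts as a clock. The last term of (3) rocks $X$ back and forth, too slowly to affect the direction of the updates. However, the sign of $X$ decides whether $Y=0$ is stable. While $X<0$, the variable $Y$ becomes exponentially small. After $X$ turns positive, $Y$ recovers late and then jumps, at a speed comparable to that of $z$.

An energy count explains the exponent. GD spends about $z^{2-p}$ steps at scale $z$, so a force of size $z^{s-1}$ supplies energy $z^{2s-p}$. Nonnegativity limits the coefficient of $Y^3$ to order $z^{p/4}$. A jump that reaches speed $z^{p-1}$ therefore costs at least $z^{3(p-1)/2-p/8}$. Supply equals cost when $s=(19p-12)/16$.

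## 4 Main Theorems

**Theorem 4.1 (Updates without a direction).** *Let $p=16q+4$ and $s=19q+4$ for an integer $q\ge1$. Let $m,d\ge0$ and $\lambda_1,\dots,\lambda_m>0$. There is a loss of smoothness $s$ near $0\in\mathbb R^{3+m+d}$ that satisfies (2) at the local minimizer $0$. Its nearby minima form a $d$-dimensional linear subspace, along which the nonzero Hessian eigenvalues are the $\lambda_i$. For every stable $\eta$, there is an open set of initial points, with $0$ in its closure, from which:*

1. *$x_k$ converges to a minimum, $d_k$ converges, and $\omega_{k+1}-\omega_k\to0$;*
2. *$\omega_k$ does not converge along any arithmetic progression.*

**Theorem 4.2 (Convergence direction).** *Let $p\ge4$ and $s>(19p-12)/16$. Suppose $f$ has smoothness $s$ and satisfies (2) near a local minimizer $x^*\in\mathbb R^n$. Let $\eta$ be stable, and let $x_k\to x^*$ be a GD trajectory that never stops.*

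1. *If $|x_k-x^*|$ is not $O(\rho^k)$ for any $\rho<1$, then $\omega_k$ and $d_k$ converge.*
2. *Otherwise, suppose $\eta(\lambda+\lambda')\ne2$ for all eigenvalues $\lambda,\lambda'$ of $\nabla^2f(x^*)$, equal or not. Then $(\omega_k,d_k)$ or $(-1)^k(\omega_k,d_k)$ converges.*

In particular, Theorem 4.2 covers $C^\infty$ losses with any Łojasiewicz exponent below $1$.

The main tool bounds the energy that a perturbation can feed into oscillations. A *Hardy field* is a field of germs of real functions at $t=+\infty$ that is closed under differentiation. Its members are eventually monotone.

**Theorem 4.3 (Shadowing).** *Let $P$ be a polynomial on $\mathbb R^n$. Let $x(t)$ be bounded and locally Lipschitz, with*
$$\dot x=-\nabla P(x)+e,\qquad \int_t^\infty|e|^2=O(t^{-\gamma}).$$
*For every $1<\gamma'<\gamma$, there is a curve $c$ with coordinates in one Hardy field such that $\int_t^\infty|\dot x-c'|^2=O(t^{-\gamma'})$.*

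## 5 Conclusion

For $p=20,36,52,\dots$, the smoothness threshold for the direction of GD updates is exactly $(19p-12)/16$. Two questions remain.

- For other $p\ge20$, monotonicity of (2) in $p$ determines the threshold only to within $19$. Its exact value may depend on the arithmetic of $p$.
- The example fails on an open set of initial points. We do not know whether failure at this smoothness can occur on almost all of a neighborhood.

# Appendix

Sections 6, 7 and 8 prove Theorems 4.1, 4.3 and 4.2, respectively. Section 9 states the quoted results. Throughout, $C$ denotes a positive real constant.

## 6 Proof of the Three-Dimensional Example

Choose $0<\sigma<1/20$ so small that
$$\int_{-\pi/2}^{8\sigma}e^{6q\tau}(\sin\tau+2\sigma)\,d\tau<0,\tag{4}$$
and put $\kappa=(6q+6)/\sigma$.

**Regularity.** The derivatives of order $i$ of $f_0-P$ are $O(|(X,z)|^{s-i})$, so $f_0\in C^{s-1,1}$. Young's inequality gives
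$$\tfrac13|z^{4q+1}Y^3|\le\frac{z^p}{12p}+\frac{p^{1/3}}4Y^4,\qquad z^{7q+1}XY^2=o(z^p+X^8+Y^4).$$
The second estimate uses $\frac{7q+1}p+\frac18+\frac12>1$. Hence $P\ge|x|^p/C$ near $0$. Since $s>p$, Theorem 9.2 yields $f_0\asymp P$ and
$$|\nabla f_0|\ge \frac{f_0}{C|x|}\ge \frac1Cf_0^{1-1/p}.$$

**A forward-invariant set.** Write $X=z^{3q+1}\xi$, $Y=z^{6q+1}y$, $\tau=\log(1/z)$ and $\zeta=\xi-\sin\tau$. For bounded $\xi$ and $y$,
$$\partial_zf_0=z^{p-1}(1+O(z)),\qquad \partial_Yf_0=z^{p-1}y\,(y-\xi+O(z)),$$
$$\partial_Xf_0=z^{s-1}\big(\kappa\zeta-\tfrac12y^2+O(z)\big).\tag{5}$$
With $\epsilon=\eta z^{p-2}$, one GD step reads
$$\tau^+=\tau+\epsilon(1+O(z)),\qquad y^+=y\big(1+\eta z^{10q+2}(\xi-y+O(z))\big),$$
$$\zeta^+=(1-\kappa\epsilon)\zeta+\epsilon\big(\tfrac12y^2+(3q+1)\xi-\cos\tau+O(z)\big).$$

Let $\Omega=\{0<z<z_0,\ |\zeta|<\sigma,\ 0<y<2\}$ with $z_0$ small. On $\Omega$ the last bracket has modulus below $6q+6=\kappa\sigma$, so $|\zeta^+|<\sigma$. The ratio $y^+/y$ is close to $1$, and is below $1$ when $y\ge3/2$. Thus $\Omega$ is forward invariant.

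From any point of $\Omega$ we get $z_k\asymp k^{-1/(p-2)}$ and $d_k\to(0,0,1)$. The increments of $\xi$ and $y$ tend to zero, so (5) gives $\omega_{k+1}-\omega_k\to0$.

**Repeated jumps.** Along the trajectory,
$$\log y^+-\log y=e^{6q\tau}(\xi-y+o(1))\,(\tau^+-\tau).\tag{6}$$
Let $J_N=2\pi N+[8\sigma,\pi/2]$. On this range of $\tau$ we have $\xi\ge5\sigma$. Sum (6) starting from $\tau=2\pi N-\pi/2$. By (4) and $0<y<2$, the value of $y$ on entering $J_N$ tends to zero as $N\to\infty$.

We claim that $y$ reaches $\sigma$ within $J_N$ for infinitely many $N$. Suppose not. Then, for all large $N$, we have $\xi-y>0.6$ on $2\pi N+[\pi/4,\pi/2]$, while $\xi-y>-3.1$ everywhere. Over the period ending at $2\pi N+\pi/2$, the quantity $\log y$ therefore gains at least
$$\frac{e^{12\pi qN}}{6q}\Big(\tfrac12\big(e^{3\pi q}-e^{3\pi q/2}\big)-4e^{3\pi q/2}\Big).$$
This tends to $+\infty$, which contradicts $y<2$.

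At the first step in $J_N$ with $y\ge\sigma$, we have $y=\sigma+o(1)$, and so $y(\xi-y)\ge3\sigma^2$. By (5), $\omega_k\not\to(0,0,-1)$. That is the only limit compatible with the secants, so $\omega_k$ has no limit. Since $\omega_{k+1}-\omega_k\to0$, it has none along an arithmetic progression either.

Finally, take $f=f_0+\frac12\sum_i\lambda_iv_i^2$, independent of $d$ further variables. Inequality (2) persists. The $v_i$ decay geometrically, so they do not affect the conclusions. ∎

## 7 Proof of the Shadowing Theorem

### 7.1 Setup

Let $K$ be the Hardy field of Theorem 9.1, and let $\mathcal I$ be the set of its integrable members. Write $g^\dagger=g'/g$. The derivative of a bounded member lies in $\mathcal I$. If $g\to\infty$, then $g^\dagger>\mathcal I$.

In a real closed field $L\supseteq K$, the terms *bounded*, $O$ and $o$ refer to real constants. By quantifier elimination, a semialgebraic statement holds over $K$ exactly when it holds over $\mathbb R$ for all large $t$. We differentiate a semialgebraic function only where it is a simple root of a polynomial equation. This discards a set of lower dimension and makes the function jointly $C^1$ in $t$ and its arguments.

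Let $D$ be a derivation of $L$ that vanishes on $\mathbb R$. For a semialgebraic function $Q$, let $DQ$ be the result of applying $D$ to its coefficients, so that
$$D(Q(u))=(DQ)(u)+\langle\nabla Q(u),Du\rangle.\tag{7}$$
Over $K$, with the usual derivative, $DQ=\partial_tQ$. Put
$$\mathcal I_D=\{m\in L:\ |m|\le|Dg|\text{ for some bounded }g\in L\}.$$
This is a convex subgroup of $L$, and it equals $\mathcal I$ for the usual derivative on $K$.

### 7.2 Important Estimates

Let $\Sigma$ be the closed unit ball or the unit sphere over $L$. Let $G$ be a polynomial over $L$, and let $\nabla$ denote the gradient along $\Sigma$.

**Lemma 7.1.** *There are a finite set $Z\subset L$ and a bounded semialgebraic function $\Phi$, smooth off $Z$, such that on $\Sigma\setminus G^{-1}(Z)$,*
$$\frac1{|\nabla G|}\le\Phi'(G)\le\frac C{\operatorname{dist}(G,Z)}.$$
*In particular, $\operatorname{dist}(G,Z)\le C|\nabla G|$ on $\Sigma$.*

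*Proof.* Choose a semialgebraic minimizer $\theta(v)$ of $|\nabla G|$ on each level $\{G=v\}$. Let $Z$ contain the boundary of $G(\Sigma)$ and enough other points that, between them, each $\theta_i$ is smooth and monotone and $\sum_i|\theta_i'|$ is monotone. Set $\Phi=\sum_i\pm\theta_i$, with signs such that $\Phi'=\sum_i|\theta_i'|$. Differentiating $G(\theta(v))=v$ gives the first inequality. The mean value theorem gives the second. ∎

**Lemma 7.2.**

*(a) Suppose $\mathcal I_D\ne L$. If $Q$ is bounded on a semialgebraic subset of $\Sigma$, then $|DQ|\le m(1+|\nabla Q|)$ there, for some $m\in\mathcal I_D$.*

*(b) Suppose all quotients $Dg/g$ lie in a proper convex subgroup $\mathcal J$ of $L$. For $z\in L$, there is $m\in\mathcal J$ with $|D(G-z)|\le m|\nabla G|$ on $\{|G-z|\le C|\nabla G|\}$.*

*Proof.* By (7), each bound holds pointwise with $m$ depending on the point. The least such values form a semialgebraic subset of a proper convex subgroup. Their supremum therefore exists in $L$, and it is at most twice one of them. ∎

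**Lemma 7.3.** *Let $0<m_0\in\mathcal I_D$. There are finitely many closed intervals $J$ whose interiors cover $G(\Sigma)$, and bounded semialgebraic functions $\Phi_J$ on them with $0<\Phi_J'\le C/m_0$, with the following property. For some $m\in\mathcal I_D$, each $Q=\Phi_J\circ G$ satisfies*
$$|DQ|+\tfrac14|\nabla G|\le\tfrac12|\nabla Q||\nabla G|+m\quad\text{on }G^{-1}(J).\tag{8}$$

*Proof.* If $\mathcal I_D=L$, take one interval, a linear function of small slope, and $m$ large.

Otherwise, Lemmas 7.1 and 7.2(a) show that $Q=\Phi\circ G$ satisfies $|\nabla Q|\ge1$ and $|DQ|\le2m_1|\nabla Q|$, with $m_0\le m_1\in\mathcal I_D$. Where $\operatorname{dist}(G,Z)\ge8Cm_1$, we have $|\nabla G|\ge8m_1$, so $\Phi_J=\Phi$ works.

It remains to treat $J=[z-9Cm_1,z+9Cm_1]$ for $z\in Z$. Lemma 7.2(a), applied to $(G-z)/m_1$, supplies an element $m_2\ge m_1$ of $\mathcal I_D$. Then $Q=(G-z)/m_2$ satisfies
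$$|DQ|\le9C|D(m_1/m_2)|+m_1+|\nabla G|.$$
Since $\frac54|\nabla G|\le|\nabla G|^2/(2m_2)+m_2$, inequality (8) follows. ∎

### 7.3 Motion in a Ball

Put $\mu=t^{(1-\gamma')/2}$, $m_0=t^{-1-(\gamma-\gamma')/2}$ and $\varepsilon=|e|/\mu$. Then $\varepsilon^2/m_0$ is integrable, and hence so is $\varepsilon$.

For $c\in K^n$ and $\mu\le h\in K$, the curve $u=(x-c)/h$ satisfies $|\dot u+\nabla G(u)|\le\varepsilon$, where
$$G(u)=G_{c,h}(u)=h^{-2}P(c+hu)+h^{-1}\langle c',u\rangle+\tfrac12h^\dagger|u|^2.$$
To *clip* a quantity to an interval is to replace it by the nearest point of that interval.

**Lemma 7.4.**

*(a) Let $z,g\in K$ with $g>\mathcal I$, and fix a bounded real interval. At times when $|u|\le1$ and $Q=(G-z)/g$ lies in that interval, $\dot Q+|\nabla G|^2/(2g)$ is bounded above by an integrable function.*

*(b) If $|u|\le1$ eventually, then $\int^\infty|\nabla G(u)|<\infty$ and $u$ converges. Moreover, some $y\in K^n$ satisfies $|y-c|\le h$ and $|y'+\nabla P(y)|\in h\mathcal I$.*

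*Proof.* (a) By Lemma 7.2(a), for some $m\in\mathcal I$,
$$\dot Q\le-\frac{|\nabla G|^2}g+\frac{(m+\varepsilon)|\nabla G|}g+m\le-\frac{|\nabla G|^2}{2g}+m+\frac{m^2+\varepsilon^2}g.$$
The remainder is integrable because $g\ge\max(m,m_0)$.

(b) When $G(u)$ is interior to an interval $J$ of Lemma 7.3, inequality (8) and Young's inequality give
$$\dot Q\le-\tfrac14|\nab G|-\tfrac14|\nabla Q||\nabla G|+m+C\varepsilon^2/m_0,\tag{9}$$
where $|\nab G|$ stands for $|\nabla G(u)|$. Clip $G$ to $J$ before applying $\Phi_J$. The resulting function of time is bounded. At almost every time when $G(u)$ is not interior to $J$, its derivative is that of an endpoint value of $\Phi_J$, which lies in $\mathcal I$.

Integrating and summing over $J$ gives $\int|\nabla G|<\infty$, so $u$ converges. It also follows that $\min_\Sigma|\nabla G|\in\mathcal I$. For a minimizer $u_0\in K^n$, the point $y=c+hu_0$ satisfies $y'+\nabla P(y)=h(u_0'+\nabla G(u_0))$. ∎

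### 7.4 The Gap of Radii

Let $\mathcal U$ be the set of positive $h\in K$ such that $|x-c|\le h$ eventually, for some $c\in K^n$. It is nonempty because $x$ is bounded. Let $\mathcal L$ be the set of the remaining positive elements.

Our aim is to prove $\mu\in\mathcal U$. **Through Section 7.6, suppose instead that $\mu\in\mathcal L$.** By Lemma 7.4(b), both sets are then closed under multiplication by positive reals. The letters $\ell$ and $h$ will denote elements of $\mathcal L$ and $\mathcal U$, respectively.

Call an ordered extension of a field *immediate* if each of its nonzero elements is $B(1+o(1))$ with $B$ in the smaller field. Over a real closed field containing $\mathbb R$, the real closure of an immediate extension is again immediate.

For an immediate real closed extension $L$ of $K$, let $L_R$ be the real closure of $L(R)$, where $\mathcal L<R<\mathcal U$. Its elements are semialgebraic functions of $R$ on sufficiently small intervals $[\ell,h]$. In any nonzero polynomial in $R$, one monomial dominates. Hence every nonzero $g\in L_R$ has the form $BR^q(1+o(1))$, with $B\in K$ and $q\in\mathbb Q$. The mean value theorem on $[R,2R]$ gives
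$$R\partial_Rg=O(g),\qquad R\partial_Rg=o(1)\ \text{ if $g$ is bounded}.\tag{10}$$
For the second bound, apply the first after subtracting the real number infinitely close to $g$.

Furthermore, every $g\in L_R\setminus L$ has the form
$$g=a+BR^q(1+o(1)),\qquad a\in L,\quad B\ne0,\quad q\ne0.\tag{11}$$
Otherwise, factoring polynomials in $g$ would show that $L(g)$ is immediate over $L$. Its real closure $L_R$ would then be immediate, which is false.

**Lemma 7.5.** *Every $\phi\in K_R$ satisfies $\phi\le\ell^\dagger$ for some $\ell$, or $\phi\ge h^\dagger$ for some $h$.*

*Proof.* The sets $\mathcal L^\dagger<\mathcal U^\dagger$ partition $K$. Suppose $\phi$ lies between them, and write it as in (11). After dividing all radii by $\exp\int a$, and inverting them if necessary, we may assume $a=0$ and $B>0$. A positive $\alpha\in K$ then lies in $\mathcal L^\dagger$ exactly when $\alpha<BR^q$.

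This condition is unchanged when $\alpha$ is doubled. So $\mathcal L$ is closed under squares, and hence under products. Multiplication by a rational power of any $\ell\ge1$ therefore preserves the gap. It follows that $\ell\mathcal L^\dagger\subset\mathcal L^\dagger$.

If some $\ell$ is unbounded, then $(e^\ell)^\dagger=\ell\ell^\dagger$ shows that $e^\ell\in\mathcal L$. Iterating and using Theorem 9.1(b) gives $\mathcal U=\emptyset$, a contradiction.

Otherwise $\mathcal L$ consists of all bounded positive elements, and $\mathcal I$ equals $O(B)$ or $o(B)$. The first case is refuted by the integrable element $B(\int_t^\infty B)^{-1/2}$. The second is refuted by the nonintegrable element $B/\int^tB$. ∎

### 7.5 Existence of a Common Center

**Lemma 7.6.** *Some $c_0\in K^n$ satisfies $x-c_0=o(h)$ for all $h\in\mathcal U$.*

*Proof.* If $\mathcal U$ has a least element up to real factors, apply Lemma 7.4(b) to it. So assume that for each $h$ there is $h_1=o(h)$ in $\mathcal U$. By Lemma 7.4(b), choose $y_h\in K^n$ with
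$$|x-y_h|\le2h,\qquad |y_h'+\nabla P(y_h)|\in h\mathcal I.$$
Let $B_h\subset K^n$ be the ball with center $y_h$ and radius $5h$. Then $B_{h_1}\subset B_h$ whenever $h_1\le h/5$. It suffices to find a point common to all these balls.

*Step 1: a graph of least dimension.* Choose a semialgebraic set $Y$ of least dimension $d$ that meets every $B_h$. We must show that $d=0$. After decomposing $Y$, we may take it to be a smooth graph $b\mapsto N(b)$ over an open subset of a coordinate $d$-plane, with bounded Jacobian $N_b$. Let $\pi$ be the projection onto that plane.

Let $S\subset K^d$ be closed and semialgebraic, of dimension less than $d$, and containing the boundary of the domain of $N$. Then $S$ misses some $\pi B_h$. Otherwise, lifting shortest segments from $\pi(Y\cap B_h)$ to $S$ would show that the lower-dimensional set $\overline Y\cap\pi^{-1}S$ meets every ball.

Consequently, each semialgebraic function is smooth and has constant sign on a sufficiently small $\pi B_h$. The germs of these functions form a real closed field $L$ of transcendence degree $d$ over $K$.

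The field $L$ is immediate. To see this, let $g\ne0$ be a polynomial, and choose $h$ so that $g$ and all its derivatives have constant sign on $\pi B_h$. Take $h_1=o(h)$, divide $g(\pi y_{h_1}+hv)$ by its largest coefficient, and discard infinitesimals. The result is a nonzero real polynomial, and neither it nor any of its derivatives changes sign near $v=0$. Such a polynomial cannot vanish at $0$. Thus $g$ is constant on $\pi B_{h_1}$ up to a factor $1+o(1)$.

The mean value theorem now gives, for each $g\in L_R$, some $h_0\in\mathcal U$ with
$$|\nabla_bg|\le|g|/h_0.\tag{12}$$

*Step 2: normal coordinates.* Choose a semialgebraic orthonormal normal frame $E(b)$. For small $h$, nearest-point projection gives
$$y_h=N(b)+E(b)w,\qquad b=b_h,\quad w=w_h,\quad |w|\le5h.$$
After passing to a family of arbitrarily small indices $h$, one of two cases holds.

- We have $|w_h|\le\ell$ for a fixed $\ell$. Put $R=\ell$ and $a=\ell^\dagger$, let $\Sigma$ be the ball, and work over $L$.
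- For every $\ell$, we have $|w_h|>\ell$ once $h$ is small. Put $R=|w_h|$ and $a=0$, let $\Sigma$ be the sphere, and work over $L_R$.

Write $w=R\theta$, and define the following polynomial in $\theta$:
$$G=P(N+RE\theta)+R\langle\partial_tN,E\theta\rangle+\tfrac12aR^2|\theta|^2.$$
Let $\equiv$ denote equality modulo $h\mathcal I$ at the point $y_h$. Since $E\theta$ is bounded, $R(E\theta)'\equiv0$. Hence
$$\nabla P(y_h)+\partial_tN\equiv-N_bb'-R'E\theta.\tag{13}$$
In both cases, the gradient of $G$ along $\Sigma$ therefore satisfies $\nabla G/R\equiv0$.

Next, with $\partial_j=\partial/\partial b_j$,
$$\partial_jG=\langle\nabla P,\partial_jN\rangle+R\langle\nabla P+\partial_tN,\partial_jE\,\theta\rangle+R\langle\partial_j\partial_tN,E\theta\rangle.$$
By (12), $R\,\partial_jE$ is bounded, so we may substitute (13). Differentiating the identities $E^\top E=\mathrm{Id}$ and $N_b^\top E=0$ shows that the last two terms sum to $R\langle(\partial_jN(b))',E\theta\rangle$, modulo $h\mathcal I$. This is $\equiv0$ because $\partial_jN$ is bounded. Therefore
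$$N_b^\top N_b\,b'\equiv-N_b^\top\partial_tN-\nabla_bG.$$

By Lemma 7.1, after thinning the indices, a single $z\in Z$ satisfies $|G-z|\le C|\nabla G|$ at every $y_h$. Lemma 7.2(b) and (12) then give $\nabla_bG\equiv\nabla_bz$. Since $N_b^\top N_b\succeq\mathrm{Id}$, we obtain $b'\equiv\phi$, for a fixed vector $\phi$ over $L$ or $L_R$.

*Step 3: removing $R$.* In the sphere case, replace each component of $\phi$ outside $L$ by its term $a$ in (11), and call the result $\phi_0\in L^d$. In the ball case put $\phi_0=\phi$.

Given $h_0\in\mathcal U$, take a retained index $h_1=o(h_0)$, and set
$$\psi(b)=b_{h_1}'+h_1^\dagger(b-b_{h_1})\in L^d.$$
For small $h$, the vector $(b_h-b_{h_1})/h_1$ is bounded, so $|b_h'-\psi(b_h)|\in h_1\mathcal I$. Every element of $h_1\mathcal I$ is below $h_1(h_0/h_1)^\dagger=h_0m$, where $m=|(h_1/h_0)'|\in\mathcal I$. Thus $|\phi-\psi|\le h_0m$.

No cancellation can occur between an element of $L$ and a term $BR^q$ with $q\ne0$. So $\phi-\phi_0=O(h_0m)$. We conclude that, for every $h_0\in\mathcal U$ and all sufficiently small retained $h$,
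$$|b_h'-\phi_0(b_h)|\in h_0\mathcal I.\tag{14}$$

*Step 4: a forbidden extension.* Give $L$ the derivation $D=\partial_t+\langle\phi_0,\nabla_b\rangle$. For bounded $g\in L$, (12) and (14) give
$$(Dg)(b_h)=g(b_h)'+\langle\nabla_bg,\phi_0-b_h'\rangle\in\mathcal I.$$
Since $L$ is immediate, $|Dg|$ is bounded by an element of $\mathcal I$.

Any $g>\mathbb R$ in $L$ factors as $g_0g_1$, where $g_0\in K$ tends to infinity and $g_1=1+o(1)$. Hence $Dg/g=g_0^\dagger+Dg_1/g_1>0$. It also follows that the constants of $D$ are exactly $\mathbb R$, because any larger ordered field contains an element above $\mathbb R$. Theorem 9.1(c) now gives $L=K$, so $d=0$. ∎

### 7.6 Excursions from the Center

Write $x-c_0=r\theta$ with $r\ge0$ and $|\theta|=1$. Then $r=o(h)$ for every $h$, while $\limsup r/\ell=\infty$ for every $\ell$. We show that these statements are incompatible.

On the unit sphere over $K_R$, define
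$$G(\theta)=R^{-2}\big(P(c_0+R\theta)+R\langle c_0',\theta\rangle\big),\qquad\chi=|\nabla G|.$$
When $r\ge\mu$, evaluation at $R=r$ gives
$$\dot\theta=-\nabla G+O(\varepsilon),\qquad \dot r/r=-2G-R\partial_RG+O(\varepsilon).$$
Only finitely many semialgebraic functions occur below. We choose an interval $[\ell,h]$ after all of them, so that their inequalities hold on it and each factor $o(1)$ is as small as required.

*Step 1: inward and outward bands.* Let $Z=\{z_1<\dots<z_M\}$ be given by Lemma 7.1. Define band $i$ as the interval
$$\Big[\tfrac{2z_{i-1}+z_i}3,\ \tfrac{z_i+2z_{i+1}}3\Big],$$
with the two outermost ends infinite. On this band, $|G-z_i|\le C\chi$. By Lemma 7.2(b) and (10),
$$\dot r/r=\phi_i+O(\chi+\varepsilon),\qquad\phi_i=-2z_i-R\partial_Rz_i.\tag{15}$$
By Lemma 7.5, there are $\ell_0$ and $h_0$ such that each band is either *inward* ($\phi_i\le\ell_0^\dagger$) or *outward* ($\phi_i\ge h_0^\dagger$). We require $[\ell,h]\subset[\ell_0,h_0]$. Put $\kappa=h_0^\dagger-\ell_0^\dagger>\mathcal I$, and write $D_a=\partial_t+aR\partial_R$.

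*Step 2: only one type is visited at late times.* Suppose bands $i$ and $i+1$ have opposite types. Put $\Delta=z_{i+1}-z_i$ and $a=\ell_0^\dagger$. By (10),
$$\max(\kappa,|\phi_i-a|)\le|\phi_i-\phi_{i+1}|\le C\Delta.$$
Let $Q=(G-z_i)/\Delta$. Where $1/3\le Q\le2/3$, we have $\Delta\le C\chi$, and so $\dot r/r-a=O(\chi+\varepsilon)$.

For bounded $g\in K_R$, evaluation at elements $R\in K$ near the gap gives
$$D_ag=g(R)'+(a-R^\dagger)R\partial_Rg=o(\kappa).$$
Apply Lemma 7.2(a) to $D_a$ and to $R\partial_R$. When $r\ge\ell$ and $1/3\le Q\le2/3$, this gives
$$\dot Q=D_aQ+(\dot r/r-a)R\partial_RQ+\langle\nabla Q,\dot\theta\rangle\le\frac{-\chi^2/2+C\varepsilon\chi}{\Delta}\le\frac{C\varepsilon^2}{m_0}.$$

Extend $Q$ continuously to $r\le\ell$ by
$$Q=\frac{G_{c_0,\ell}((x-c_0)/\ell)-\ell^\dagger/2-z_i(\ell)}{\Delta(\ell)}.$$
Lemma 7.4(a) applies there. Hence $Q$, clipped to $[1/3,2/3]$, has its derivative bounded above by an integrable function, and so it converges. In particular, either $Q<2/3$ at all late times or $Q>1/3$ at all late times.

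Apply this to every pair of adjacent bands of opposite types. At all late times with $r\ge\ell$, the value of $G$ then lies in the interior of a band of one fixed type. Set $a=\ell_0^\dagger$ if this type is inward, and $a=h_0^\dagger$ otherwise.

*Step 3: length on the sphere.* Consider any late compact time interval on which $r\ge\ell$, and put $V=\int|\dot r/r-a|$. For bounded $g\in K_R$, the function $D_ag$ has constant sign, and
$$\tfrac d{dt}g(t,r)=D_ag+o(1)(\dot r/r-a).$$
So $g(t,r)$ has total variation at most $C+o(1)V$.

For each band $i$, apply Lemma 7.3 with $D=D_{\phi_i}$, and intersect its intervals with the band. Its remainder satisfies, for some bounded $g$,
$$m\le|D_{\phi_i}g|\le\big|\tfrac d{dt}g(t,r)\big|+o(1)(\chi+\varepsilon).$$
The computation (9) now has the additional term $(\dot r/r-\phi_i)R\partial_RQ$. By (15) and Lemma 7.2(a), this term is $o(1)(\chi+\varepsilon)(1+|\nabla Q|)$. Absorbing it gives
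$$\dot Q\le-\tfrac18\chi+\big|\tfrac d{dt}g(t,r)\big|+C(\varepsilon+\varepsilon^2/m_0).$$
Clip and integrate as in Lemma 7.4(b), using the variation bound for $g$ and for the endpoint values. Summing over the intervals gives
$$\int\chi\le C+o(1)V,\tag{16}$$
with $C$ independent of the time interval.

*Step 4: the contradiction.* In the inward case, (15) and (16) give $\int(\dot r/r-a)^+\le C+V/4$. Therefore
$$\int(\dot r/r-a)=2\int(\dot r/r-a)^+-V\le2C.$$
So $r/\ell_0$, and hence $r/\ell$, grows by at most a fixed factor on each excursion above $\ell$. This contradicts $\limsup r/\ell=\infty$.

In the outward case, the same argument shows that $r/h_0$, and hence $r/\ell$, falls by at most a fixed factor on each excursion. A sufficiently high excursion therefore never ends. Along it $r/h_0$ is bounded away from zero, which contradicts $r=o(h_0)$.

### 7.7 Proof of Theorem 4.3

We have shown that $\mu\in\mathcal U$. Choose $c$ such that $u=(x-c)/\mu$ eventually lies in the unit ball, and let $G=G_{c,\mu}$.

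For each $z\in Z$, Lemma 7.4(a) with $g=1/t$ shows that $t(G-z)$, clipped to $[-1,1]$, converges. One of these limits is zero. Otherwise Lemma 7.1 would give $|\nabla G|\ge1/(Ct)$, contradicting Lemma 7.4(b). For that $z$, Lemma 7.4(a) yields $\int^\infty t|\nabla G|^2<\infty$.

Finally, $\dot x-c'=-\mu\nabla G+e+\mu'u$. Hence $\int_t^\infty|\dot x-c'|^2=O(\mu^2/t)=O(t^{-\gamma'})$. ∎

## 8 Proof of the General $n$-Dimensional Theorem

Normalize $x^*=0$, $f(0)=0$ and, by scaling $f$, $\eta=1$. Since $s>4$, we have $f\in C^4$. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. Let $x(t)$ interpolate the iterates linearly, and let $H_k$ be the average Hessian on $[x_k,x_{k+1}]$. For large $k$, the descent lemma applies, and
$$g_{k+1}=(\mathrm{Id}-H_k)g_k,\qquad f_k-f_{k+1}\asymp|g_k|^2,\qquad f(x(t))\le f_k\quad(t\ge k).\tag{17}$$
Expanding $f(x+v)+f(x-v)\ge0$ with $|v|=f(x)^{1/4}$ gives
$$\nabla^2f(x)\succeq-C\sqrt{f(x)}\,\mathrm{Id}.\tag{18}$$

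### 8.1 Eigenvalues and Learning Rate

Split the eigenvalues of $\mathrm{Id}-\nabla^2f(0)$ at any gap between their moduli. Let $a_k$ be the ratio of the norm of the lower spectral part of $g_k$ to that of the upper part. On bounded ranges of $a_k$, (17) gives $a_{k+1}\le\beta a_k+o(1)$ with $\beta<1$. Hence $a_k$ tends to $0$ or to $\infty$. It follows that $g_k/|g_k|$ approaches the sum of the eigenspaces of a single modulus $\rho$, and that $|g_{k+1}|/|g_k|\to\rho$.

If $\rho<1$, convergence is geometric. Under the assumption of part 2, $\rho$ is the modulus of a single eigenvalue $\alpha\ne0$. Its projector $\Pi$ satisfies $\Pi g_{k+1}=\alpha\Pi g_k+O(|x_k||\Pi g_k|)$. The relative errors are summable, so $\alpha^{-k}g_k$ has a nonzero limit. So does $\alpha^{-k}x_k$, because $x_k=\sum_{j\ge k}g_j$.

If $\rho=1$, then $g_k$ aligns with $\ker\nabla^2f(0)$. Thus $|g_k|\le C|x_k|^2$, and $|x_k|\ge1/(Ck)$. This completes part 2 and shows that part 1 is exactly the case $\rho=1$, which we now assume.

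### 8.2 The Available Energy

Define $\nu$ by $1+2\nu=\sup\{\beta:f_k=O(k^{-\beta})\}$. By (2) and (17), $f_k=O(k^{-p/(p-2)})$, so $\nu\ge1/(p-2)$. Cauchy–Schwarz on dyadic blocks shows that $f_k=O(k^{-\beta})$, with $\beta>1$, implies $|x_k|=O(k^{(1-\beta)/2})$. Hence $\nu\le1$ and $|x_k|\le k^{-\nu+o(1)}$.

Diagonalize $H_k$ and use (18) and stability. This gives
$$|g_{k+1}-g_k|^2\le C\big(|g_k|^2-|g_{k+1}|^2\big)+C'\sqrt{f_k}\,|g_k|^2.$$
Sum from an index in $[k,2k]$ at which $|g_j|^2\le Cf_k/k$. We obtain
$$\sum_{j\ge2k}|g_{j+1}-g_j|^2\le C\big(f_k/k+f_k^{3/2}\big).$$

Let $P$ be the Taylor polynomial of $f$ of degree $\lceil s\rceil-1$. On $[k,k+1]$, the error $e=\dot x+\nabla P(x)$ satisfies
$$|e|\le C\big(|g_{k+1}-g_k|+|g_k|^2+|x|^{s-1}\big).$$
Consequently $\int_t^\infty|e|^2\le t^{-\gamma+o(1)}$, where
$$\gamma=\min\{2+2\nu,\ \tfrac32+3\nu,\ 2\nu(s-1)-1\}.$$

Put
$$\gamma_0=\max\{1+2\nu,\ \tfrac{11}8+\tfrac54\nu\}.$$
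The inequality $\gamma>\gamma_0$ is equivalent to
$$s>\max\Big\{2+\frac1\nu,\ \frac{13}8+\frac{19}{16\nu}\Big\}.$$
This holds because $1/\nu\le p-2$ and $s>(19p-12)/16\ge p$. Theorem 4.3 therefore provides a curve $c$ and an exponent $\gamma'>\gamma_0$ with
$$\int_t^\infty|\dot x-c'|^2=O(t^{-\gamma'}).\tag{19}$$

Since $f_k\asymp\int_k^\infty|\dot x|^2$, the integral $\int_t^\infty|c'|^2$ also has decay exponent $1+2\nu$. The coordinates of $c$ lie in a Hardy field, so it follows that $|c'|=t^{-1-\nu+o(1)}$ and that $c'/|c'|$ converges. By l'Hôpital's rule, $c'(t_1)-c'(t)=o(|c'(t)|)$ whenever $t_1/t\to1$.

### 8.3 The Cost of a Turn

**Lemma 8.1.** *Along a sequence of indices $k\to\infty$, suppose that $A,\delta\to0$, $T\to\infty$, $T=o(k)$, and*
$$f_k\le\delta^4,\qquad A\le\delta^3,\qquad A\delta T^2\le1,\qquad |g_j|\le A\ \text{ for }|j-k|\le T.$$
*If $S=o(T)$, then $\max_{|j-k|\le S}|g_j-g_k|=o(A)$.*

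*Proof.* Put $H=\nabla^2f(x_k)$, $\mathcal T=\nabla^3f(x_k)$ and $\sigma(v)=\big||H|^{1/2}v\big|$. For a unit vector $v$, expand $f(x_k\pm av)\ge0$, where $a$ is a small fixed multiple of $\delta+\sigma(v)$. This gives $|\mathcal T[v,v,v]|\le C(\delta+\sigma(v))$. By polarization, unit vectors satisfy
$$|\mathcal T[u,v,w]|\le C\big(\delta+\sigma(u)+\sigma(v)+\sigma(w)\big).\tag{20}$$

Let $r=\sqrt{A/\delta}$. Then $AT\le r\le\delta$ and $r^2\le\delta r\le1/T$. Within the window, $y=x(t)-x_k$ satisfies $|y|\le r$ and
$$|f(x_k+y)-f_k|\le CAr\le C\delta^2r^2.$$
Taylor's formula, (18) and (20) give $\sigma(y)^2\le C(\delta^2r^2+\sigma(y)r^2)$. Thus $\sigma(y)\le C\delta r$. Using (20) again, $B_j=H_j-H$ satisfies
$$|B_j[v,w]|\le C\Big(\frac{|v||w|}T+\frac{\sigma(v)|w|+|v|\sigma(w)}{\sqrt T}\Big).\tag{21}$$

Let $J=\operatorname{sign}H$. By (17), (21) and stability,
$$\langle Jg_{j+1},g_{j+1}\rangle-\langle Jg_j,g_j\rangle\le-\sigma(g_j)^2/C+CA^2/T.$$
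Hence $\sum_j\sigma(g_j)^2\le CA^2$ over the window. The numbers $\rho_j=A/T+\sigma(g_j)/\sqrt T$ therefore sum to $o(A)$ over any $o(T)$ steps.

The component $a_j$ of $g_j$ along a unit eigenvector of $H$ with eigenvalue $\lambda$ obeys
$$a_{j+1}=(1-\lambda)a_j+O\big(A\sqrt{|\lambda|/T}+\rho_j\big).$$
After passing to a subsequence, $|\lambda|T$ is bounded or tends to infinity. In the first case, $a_j$ changes by $o(A)$ in $o(T)$ steps. In the second case, iterate the recursion over $\lceil\sqrt{T/|\lambda|}\rceil=o(T)$ steps, from the past if $\lambda>0$ and from the future if $\lambda<0$. This gives
$$|a_j|\le Ae^{-\sqrt{|\lambda|T}/C}+\frac{CA}{\sqrt{|\lambda|T}}+o(A)=o(A).$$
Both cases give the claim. ∎

### 8.4 Proof of Theorem 4.2

It suffices to show that $g_k+c'(k)=o(|c'(k)|)$. Suppose instead that $|g_N+c'(N)|\ge|c'(N)|/C$ for infinitely many $N$.

Fix $0<\beta<\min(1,\gamma'-\gamma_0)$, and put $F=N^{-1-2\nu+\beta}$. For large $N$, this bounds $f_j$ for all $j\ge N/2$. For $A>0$, set
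$$\delta=\max(F^{1/4},A^{1/3}),\qquad T=\min\big((A\delta)^{-1/2},N^{1-\beta}\big).$$

Start with $k=N$ and $A=2\max(|g_N|,|c'(N)|)$. Whenever some $j$ with $|j-k|\le T$ has $|g_j|>A$, replace $k$ by $j$ and $A$ by $2|g_j|$. Each move at least doubles $A$, so the process stops after $O(\log N)$ moves. At the end, $k/N\to1$, the hypotheses of Lemma 8.1 hold, and $|g_k+c'(N)|\ge A/C$.

Apply Lemma 8.1 with $S=T/\log T$. It gives
$$\int_{N/2}^\infty|\dot x-c'|^2\ge\frac{A^2T}{C\log N}=\frac{\min\big(A^{3/2}F^{-1/8},\,A^{4/3},\,A^2N^{1-\beta}\big)}{C\log N}.$$
Now $A\ge N^{-1-\nu-o(1)}$, and
$$\tfrac43(1+\nu)=\tfrac89\big(\tfrac{11}8+\tfrac54\nu\big)+\tfrac19(1+2\nu)\le\gamma_0.$$
So the integral is at least $N^{-\gamma_0-\beta-o(1)}$, which contradicts (19). Therefore $\omega_k\to\lim c'/|c'|$, and $d_k$ converges to the opposite vector. ∎

## 9 Technical Theorems

**Theorem 9.1.** *Let $K\supseteq\mathbb R(t)$ be maximal among Hardy fields whose members satisfy algebraic differential equations over $\mathbb R$. Such a field exists by Zorn's lemma, and it has the following properties.*

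*(a) $K$ is real closed, and it is closed under integration and exponentiation.*

*(b) Each $g\in K$ that tends to infinity lies between an iterated logarithm and an iterated exponential of $t$.*

*(c) $K$ has no proper ordered differential field extension of finite transcendence degree whose constants are $\mathbb R$ and in which every element above $\mathbb R$ has positive derivative.*

Part (a) is classical, and part (b) follows from Rosenlicht (1983). For part (c), $K$ has no proper differentially algebraic Hardy field extension, so it is $H$-closed by Aschenbrenner et al. (2023). An $H$-closed field has no proper differentially algebraic $H$-field extension with the same constants (Aschenbrenner et al., 2017, Theorem 16.0.3).

**Theorem 9.2 (Bochnak–Łojasiewicz inequality; see Kurdyka et al., 2000).** *If $P$ is a polynomial with $P(0)=0$, then $|x|\,|\nabla P(x)|\ge\frac12|P(x)|$ near $0$.*
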